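\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,latexsym,cite}
\title{A Level-Crossing Proof of the Queue Length Asymptotics for Generalized Max-Weight Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\pr}[1]{{\mathbb P}\left\{#1\right\}}
\newcommand{\expect}[1]{{\mathbb E}\left[ #1 \right]}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}

\maketitle

\begin{abstract}
Two queues share a unit-rate server in discrete time. Their inputs are independent and i.i.d., with positive rates whose sum is less than one. One input is light-tailed, and the other has a finite tail coefficient $C_H>1$. For an order-regularly varying heavy input, Jagannathan, Markakis, Modiano and Tsitsiklis showed that max-weight-$\alpha$ scheduling gives the steady-state light queue the tail coefficient $\max(1,\alpha_L/\alpha_H)(C_H-1)$, and they obtained explicit asymptotic lower bounds on its tail. We give a short, self-contained proof of these results, with the same constants. It consists of one level-crossing identity and one sample-path inequality. The formula for the tail coefficient turns out to need no regularity assumption, and we determine exactly which moments of the light queue are finite.

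The same two tools recover the exponential tail bound for log-max-weight scheduling and, for a regularly varying heavy input, the exact decay rate.
\end{abstract}

\section{Introduction}
Packet traffic is often bursty on many time scales \cite{leland}, and heavy-tailed burst sizes are a standard way to model this. When a heavy-tailed flow shares a server with a light-tailed one, the scheduler determines how much of the burstiness is passed on. Borst, Mandjes and van Uitert \cite{BMv03} studied this effect for generalized processor sharing. The question is equally natural for the max-weight policy of Tassiulas and Ephremides \cite{TE92}, which is widely used because it is throughput optimal.

Markakis, Modiano and Tsitsiklis \cite{MMT09} found that under max-weight scheduling, a flow of infinite variance makes the mean delay of a competing light-tailed flow infinite. Jagannathan, Markakis, Modiano and Tsitsiklis \cite{JMMT} then described the tail of the light queue for two queues under the max-weight-$\alpha$ policy, which compares the queue lengths raised to powers $\alpha_L$ and $\alpha_H$. Their main result assumes an order-regularly varying heavy input with tail coefficient $C_H>1$. It consists of power-law upper bounds, explicit asymptotic lower bounds, and the conclusion that the light queue has tail coefficient $\max(1,\alpha_L/\alpha_H)(C_H-1)$. They also showed that a log-max-weight (LMW) policy makes the light queue tail exponential. Later work treats time-varying channels \cite{JMMT14}, response times \cite{NJW16}, and delay stability in networks \cite{MMT14,ST21}.

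The proof in \cite{JMMT} has several layers. The upper bounds rest on Lyapunov estimates from \cite{MMT09}. For the lower bounds, the system is coupled to a fictitious one, and the joint law of the age and the residual life of the burst in service is brought in. The tail of an associated random sum is then evaluated in three regimes, using Chernoff bounds and a lemma of Cline \cite{cline94}. Finally, moments are related to the lower order of a distribution. The LMW upper bound has its own proof, by a three-way decomposition of the overflow event.

In this paper we replace all of these steps by two observations about the original system.
\begin{enumerate}
\item \emph{A queue crosses each level upward as often as downward.} It follows that a queue has a finite $c$th moment if its input has a finite $(1+c)$th moment and the queue has a finite $c$th moment \emph{in the slots where it is not served}. In those slots, the scheduling rule itself bounds the light queue in terms of the heavy one.
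\item \emph{A long heavy queue stays long for a deterministic time.} During that time the light queue is either not served, or is served because it is already long. We look forward from a stationary instant, so the length of the heavy queue is independent of the light arrivals that follow, and the two probabilities multiply.
\end{enumerate}
The first observation gives the upper bounds. The second, together with the level-crossing identity for the heavy queue, gives the lower bounds. For max-weight-$\alpha$ scheduling we need nothing else beyond the existence of the steady state and the inequalities of Markov and Chebyshev. Theorems~\ref{ub}, \ref{lb} and \ref{tc} below recover the max-weight-$\alpha$ results of \cite[Theorems 4, 6, 7 and 9]{JMMT}, and Theorem~\ref{lmw} recovers \cite[Theorems 10 and 11]{JMMT}. Theorem~\ref{tc} is somewhat stronger than its counterpart, since it drops the regularity assumption and decides whether the critical moment is finite.

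The ingredients have a history. Level crossing is a classical method \cite{BP77}. The principle that a queue is governed by its length during server vacations is due to Fuhrmann and Cooper \cite{FC85}; see \cite{Sh88} for batch arrivals and \cite{DC11} for discrete time. For a queue that is served whenever it is non-empty, our moment lemma is a case of the theorem of Kiefer and Wolfowitz \cite{KW56}. The use of the total backlog, and the picture of a large burst starving the light queue, come from \cite{JMMT,MMT09,MMT14}. Our contribution is the simplification obtained by treating the light queue as a vacation queue and by starting the starvation argument from a stationary instant. We prove all of these ingredients in the form in which we use them.

Section~\ref{model} sets up the model, and Section~\ref{math} contains the definitions and the level-crossing identity. The max-weight-$\alpha$ bounds are proved in Section~\ref{mwalpha}, and the tail coefficient is identified in Section~\ref{tcsec}. Section~\ref{logmax} treats the LMW policy, and Section~\ref{concl} closes the paper.

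\section{System Model}\label{model}
At the start of slot $t$, the heavy and light queues hold $q_H(t)$ and $q_L(t)$ packets. The server removes at most one packet during the slot, and $\sigma_H(t),\sigma_L(t)\in\{0,1\}$ record the departures from the two queues. At the end of the slot, $H(t)$ and $L(t)$ new packets arrive. Thus
\[
q_H(t+1)=q_H(t)-\sigma_H(t)+H(t),\qquad q_L(t+1)=q_L(t)-\sigma_L(t)+L(t).
\]
The sequences $H(t)$ and $L(t)$ are i.i.d.\ and independent of each other. Their means $\lambda_H$ and $\lambda_L$ are positive, and $\lambda_H+\lambda_L<1$.

Each policy that we study is described by a strictly increasing function $g$ with $g(0)=0$. The light queue is served if it is non-empty and $g(q_L(t))\ge q_H(t)$. Otherwise the heavy queue is served, if it is non-empty. The two choices of interest are
\[
\text{max-weight-$\alpha$:}\ \ g(x)=x^r,\ \ r=\frac{\alpha_L}{\alpha_H}>0;
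\qquad\qquad
\text{LMW:}\ \ g(x)=e^x-1.
\]
The first compares $q_L^{\alpha_L}$ with $q_H^{\alpha_H}$, and the second compares $q_L$ with $\log(1+q_H)$. These policies are non-idling, and in every slot
\begin{equation}\label{rule}
\sigma_L=1\ \Longrightarrow\ g(q_L)\ge q_H,\qquad\qquad
\sigma_L=0\ \Longrightarrow\ g(q_L)\le q_H.
\end{equation}

The total backlog $Q=q_H+q_L$ has drift $\lambda_H+\lambda_L-1<0$ whenever it is positive, and the empty state can be reached from every state. By Foster's criterion, the Markov chain $(q_H(t),q_L(t))$ has a unique stationary distribution. We always start the chain from this distribution, independently of the arrivals. A symbol without a time argument refers to slot $0$.

\section{Definitions and Mathematical Preliminaries}\label{math}
We write $f_1(b)\gtrsim f_2(b)$ if $\liminf_{b\to\infty}f_1(b)/f_2(b)\ge1$, and $\expect{X;E}$ for $\expect{X1_E}$. The letter $K$ denotes a finite positive constant, which may change from one proof to the next.

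\subsection{Tails of the inputs}
\begin{definition}
Let $X$ be a non-negative random variable.
\begin{enumerate}
\item Its \emph{tail coefficient} is $C_X=\sup\{c\ge0:\expect{X^c}<\infty\}$.
\item It is \emph{light-tailed} if $\expect{e^{\theta X}}<\infty$ for some $\theta>0$.
\item It is \emph{order-regularly varying}, $X\in\mathcal{OR}$, if $\liminf_{x\to\infty}\pr{X>kx}/\pr{X>x}>0$ for some $k>1$.
\item It is \emph{regularly varying} of index $\nu$, $X\in\mathcal R(\nu)$, if $\pr{X>x}=U(x)x^{-\nu}$ with $U$ slowly varying. This means that $U(kx)/U(x)\to1$ as $x\to\infty$, for every $k>0$.
\end{enumerate}
\end{definition}
Throughout the paper, $L$ is light-tailed and $1<C_H<\infty$. Regularity of $H$ is assumed only where it is stated. If $H\in\mathcal{OR}$, then iterating the definition gives $\pr{H>x/2}\le K\pr{H>2x}$ for large $x$. Hence
\begin{equation}\label{doubling}
\pr{H\ge x}\le K\,\pr{H\ge 2x}\qquad\text{for all large }x.
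\end{equation}

\subsection{The residual distribution}
The lower bounds of \cite{JMMT} involve the residual burst size $H_R$, whose law is $\pr{H_R=j}=\pr{H\ge j}/\lambda_H$ for $j=1,2,\dots$. For us it is only a name for a sum. For $x>0$, let
\[
T(x)=\lambda_H\pr{H_R\ge x}=\sum_{j\ge x}\pr{H\ge j}.
\]
Keeping the terms with $x\le j\le 2x$ shows that
\begin{equation}\label{Tlow}
T(x)\ge\lfloor x\rfloor\,\pr{H\ge 2x}.
\end{equation}

\subsection{Level crossings}
\begin{definition}
A \emph{stationary queue} is a triple $(q,\sigma,A)$ of non-negative integer random variables such that $\sigma\le\min(q,1)$, the input $A$ is independent of $(q,\sigma)$, and $q-\sigma+A$ has the same law as $q$.
\end{definition}
Our system contains three stationary queues, each with $\expect{A}<1$:
\[
(q_H,\sigma_H,H),\qquad (q_L,\sigma_L,L),\qquad (Q,1_{\{Q>0\}},H+L).
\]

\begin{lemma}\label{cross}
For every stationary queue and every function $h\ge0$,
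\begin{equation}\label{identity}
\expect{h(q);\ \sigma=1}=\expect{\sum_{j=1}^{A}h(q-\sigma+j)}.
\end{equation}
\end{lemma}
\emph{Proof:} Put $Y=q-\sigma$. For each integer $k\ge1$ we have $\pr{Y+\sigma\ge k}=\pr{Y+A\ge k}$. Subtracting $\pr{Y\ge k}$ from both sides gives
\[
\pr{q=k,\ \sigma=1}=\pr{Y<k\le Y+A}.
\]
Multiply by $h(k)$ and sum over $k$. \qed

Bounding the right side of (\ref{identity}) from below and from above gives the two parts of the next lemma.

\begin{lemma}\label{mom}
Let $(q,\sigma,A)$ be a stationary queue with $\expect{A}<1$, and let $x,c>0$.
\begin{itemize}
\item[(i)] $\pr{q\ge x}\ge\sum_{j\ge x}\pr{A\ge j}$, and $\expect{q^c}\ge\expect{A^{1+c}}/(1+c)$.
\item[(ii)] If $\expect{A^{1+c}}<\infty$ and $\expect{q^c;\ \sigma=0}<\infty$, then $\expect{q^c}<\infty$.
\end{itemize}
\end{lemma}
\emph{Proof:} (i) For non-decreasing $h\ge 0$, (\ref{identity}) gives $\expect{h(q)}\ge\mathbb E\big[\sum_{j=1}^Ah(j)\big]$. Take $h(u)=1_{\{u\ge x\}}$ for the first claim. Take $h(u)=u^c$ for the second, and use $\sum_{j=1}^Aj^c\ge A^{1+c}/(1+c)$.

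(ii) Choose $\delta>0$ so that $a=(1+\delta)^c$ satisfies $a\expect{A}<1$, and put $K=(1+1/\delta)^c$. For $u,v\ge0$ we have $(u+v)^c\le au^c+Kv^c$, as one sees by distinguishing $v\le\delta u$ from $v>\delta u$. Since $a>1$, the truncation $h(u)=\min(u^c,m)$ likewise satisfies $h(u+v)\le ah(u)+Kv^c$. Each of the $A$ terms in (\ref{identity}) is at most $h(q+A)$. By the independence of $A$ and $q$,
\[
\expect{h(q)}\le\expect{q^c;\ \sigma=0}+a\expect{A}\expect{h(q)}+K\expect{A^{1+c}}.
\]
As $h$ is bounded, we may move the middle term to the left. This bounds $\expect{h(q)}$ uniformly in $m$. Now let $m\to\infty$. \qed

\section{Queue Length Asymptotics under Max-Weight-$\alpha$ Scheduling}\label{mwalpha}
For the max-weight-$\alpha$ policy, recall that $r=\alpha_L/\alpha_H$, and set
\[
s=\max(1,r).
\]

\subsection{Upper bound}
\begin{theorem}\label{ub}
Under max-weight-$\alpha$ scheduling, if $c>0$ and $\expect{H^{1+c/s}}<\infty$, then $\expect{q_L^c}<\infty$. In particular, for each $c$ with $0<c<s(C_H-1)$ there is a constant $\kappa$ such that
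\[
\pr{q_L>b}\le\kappa\, b^{-c}\qquad\text{for all }b>0.
\]
\end{theorem}
\emph{Proof:} The total backlog is zero when it is not served, and its input $H+L$ has a finite moment of order $1+c/s$. Lemma~\ref{mom}(ii) therefore gives $\expect{Q^{c/s}}<\infty$.

When the light queue is not served, we have both $q_L\le Q$ and, by (\ref{rule}), $q_L^r\le Q$. Thus $q_L^s\le Q$ on $\{\sigma_L=0\}$, and
\[
\expect{q_L^c;\ \sigma_L=0}\le\expect{Q^{c/s}}<\infty.
\]
Lemma~\ref{mom}(ii), applied now to the light queue, gives $\expect{q_L^c}<\infty$. The tail bound is Markov's inequality. \qed

\subsection{Lower bound}
\begin{theorem}\label{lb}
Let $H\in\mathcal{OR}$. Under max-weight-$\alpha$ scheduling,
\[
\pr{q_L\ge b}\gtrsim\lambda_H\pr{H_R\ge x(b)},\qquad\text{where}\quad
x(b)=\begin{cases} b/\lambda_L, & r<1,\\ b\,(1+1/\lambda_L), & r=1,\\ b^r, & r>1.\end{cases}
\]
\end{theorem}
The three cases come from a single inequality, which holds for every $g$ and needs no regularity. Write
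\[
S_n=L(0)+\dots+L(n-1),\qquad n_b=\left\lceil b/\lambda_L+b^{2/3}\right\rceil.
\]

\begin{proposition}\label{starve}
For every policy of Section~\ref{model} and all integers $b,n\ge1$,
\begin{equation}\label{product}
\pr{q_L\ge b}\ge\pr{q_H\ge g(b)+n}\,\pr{S_n\ge b}.
\end{equation}
Consequently, as $b\to\infty$ through the integers,
\begin{equation}\label{asym}
\pr{q_L\ge b}\gtrsim\pr{q_H\ge g(b)+n_b}\ge T\big(g(b)+n_b\big).
\end{equation}
\end{proposition}
\emph{Proof:} Suppose that $q_H(0)\ge g(b)+n$ and $S_n\ge b$. The heavy queue loses at most one packet per slot, so $q_H(t)>g(b)$ for $t=0,\dots,n-1$. By (\ref{rule}), the light queue can be served in these slots only when it holds more than $b$ packets.

If it is served in one of these slots, then at least $b$ packets remain after the last such service. If it is served in none, then it keeps all of its $S_n\ge b$ arrivals. In both cases $q_L(n)\ge b$. Since $q_H(0)$ is independent of $S_n$, and $q_L(n)$ has the law of $q_L$, this proves (\ref{product}).

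The sum $S_{n_b}$ has mean at least $b+\lambda_Lb^{2/3}$ and variance $O(b)$. Chebyshev's inequality gives $\pr{S_{n_b}\ge b}\to1$, and hence the first relation in (\ref{asym}). The second is Lemma~\ref{mom}(i) for the heavy queue. \qed

\emph{Proof of Theorem~\ref{lb}:} Put $x=x(b)$ and $y=\lceil b\rceil^r+n_{\lceil b\rceil}$. By (\ref{asym}), $\pr{q_L\ge b}\gtrsim T(y)$. In each of the three cases, $y/x\to1$ as $b\to\infty$. The definition of $T$, followed by (\ref{doubling}) and (\ref{Tlow}), gives for large $b$
\[
T(x)-T(y)\le\big(|y-x|+1\big)\pr{H\ge x}\le K\,\frac{|y-x|+1}{\lfloor x\rfloor}\,T(x)=o\big(T(x)\big).
\]
Hence $T(y)\gtrsim T(x)=\lambda_H\pr{H_R\ge x(b)}$. \qed

\begin{remark}
The function $x(b)$ is a constant multiple of $b^s$. If $H\in\mathcal R(C_H)$, then Theorem~\ref{lb} and (\ref{Tlow}) give $\pr{q_L\ge b}\gtrsim U(b)\,b^{-s(C_H-1)}$ for some slowly varying $U$. This is \cite[Corollary 2]{JMMT}.
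\end{remark}

\section{Moments and Tail Coefficient of $q_L$}\label{tcsec}
We now show that the condition in Theorem~\ref{ub} is also necessary. No regularity of $H$ is assumed.

\begin{theorem}\label{tc}
Under max-weight-$\alpha$ scheduling, for every $c>0$,
\[
\expect{q_L^c}<\infty\quad\Longleftrightarrow\quad\expect{H^{1+c/s}}<\infty.
\]
In particular, the tail coefficient of $q_L$ is $C_H-1$ if $\alpha_L/\alpha_H\le1$, and it is $(\alpha_L/\alpha_H)(C_H-1)$ if $\alpha_L/\alpha_H>1$.
\end{theorem}
\emph{Proof:} One implication is Theorem~\ref{ub}. For the other, suppose that $\expect{q_L^c}<\infty$. Choose $K$ so that $b^r+n_b\le Kb^s$ for all integers $b\ge1$. By (\ref{asym}),
\[
\pr{(q_H/K)^{1/s}\ge b}\le2\,\pr{q_L\ge b}\qquad\text{for all large integers }b.
\]
A non-negative random variable $X$ has a finite $c$th moment exactly when $\sum_{b\ge1}b^{c-1}\pr{X\ge b}<\infty$. Therefore $\mathbb E\big[q_H^{c/s}\big]<\infty$, and Lemma~\ref{mom}(i) gives $\expect{H^{1+c/s}}<\infty$. \qed

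\begin{remark}
The total backlog obeys the same recursion under every non-idling policy, and $\expect{Q^c}<\infty$ for $0<c<C_H-1$ by Lemma~\ref{mom}(ii). So under any non-idling policy that has a steady state, $q_L\le Q$ has tail coefficient at least $C_H-1$. This is \cite[Theorem 4]{JMMT} in its general form. With Theorem~\ref{tc}, it yields the conclusion of \cite{JMMT} that plain max-weight scheduling ($r=1$) gives the worst tail coefficient among these policies.
\end{remark}

\section{Log-Max-Weight Scheduling}\label{logmax}
Let $\psi(\theta)=\log\expect{e^{\theta L}}-\theta$, and define the intrinsic exponent of the light queue by
\[
E_L=\sup\{\theta:\psi(\theta)<0\}.
\]
The function $\psi$ is convex and finite near $0$, with $\psi(0)=0$ and $\psi'(0)=\lambda_L-1<0$. Hence $E_L\in(0,\infty]$, and $\psi$ is negative on $(0,E_L)$ and positive (possibly infinite) on $(E_L,\infty)$.

\begin{theorem}\label{lmw}
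Under LMW scheduling,
\[
\liminf_{b\to\infty}-\frac1b\log\pr{q_L\ge b}\ge\min(E_L,\ C_H-1).
\]
If $H\in\mathcal R(C_H)$, then the limit exists and equals $\min(E_L,\ C_H-1)$.
\end{theorem}
We first record the exponential version of Lemma~\ref{mom}(ii).

\begin{lemma}\label{expo}
Let $(q,\sigma,A)$ be a stationary queue, and let $\theta>0$. If $\expect{e^{\theta A}}<e^\theta$ and $\expect{e^{\theta q};\ \sigma=0}<\infty$, then $\expect{e^{\theta q}}<\infty$.
\end{lemma}
\emph{Proof:} Take $h(u)=\min(e^{\theta u},m)$. For $j\ge1$ we have $j-\sigma\ge0$, so $h(q-\sigma+j)\le h(q)e^{\theta(1-\sigma)}e^{\theta(j-1)}$. Put
\[
\rho=\expect{\sum_{j=1}^Ae^{\theta(j-1)}}=\frac{\expect{e^{\theta A}}-1}{e^\theta-1}<1.
\]
By (\ref{identity}) and independence,
\[
\expect{h(q);\ \sigma=1}\le\rho\,\expect{h(q);\ \sigma=1}+\rho\, e^\theta\,\expect{e^{\theta q};\ \sigma=0}.
\]
Rearrange, and let $m\to\infty$. \qed

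\emph{Proof of Theorem~\ref{lmw}:} Let $0<\theta<\min(E_L,C_H-1)$. By (\ref{rule}), and by Lemma~\ref{mom}(ii) for the total backlog,
\[
\expect{e^{\theta q_L};\ \sigma_L=0}\le\expect{(1+Q)^\theta}<\infty.
\]
Since $\psi(\theta)<0$, Lemma~\ref{expo} gives $\expect{e^{\theta q_L}}<\infty$. The first claim follows from Markov's inequality.

Now let $H\in\mathcal R(C_H)$, and put $\eta=\limsup_{b\to\infty}-\frac1b\log\pr{q_L\ge b}$. Restricting $b$ to the integers does not change $\eta$. It remains to show that $\eta\le C_H-1$ and $\eta\le E_L$.

For large $b$ we have $g(b)+n_b\le2e^b$. Hence (\ref{asym}) and (\ref{Tlow}) give
\[
\pr{q_L\ge b}\gtrsim T(2e^b)\ge e^b\,\pr{H>4e^b}.
\]
Every slowly varying function satisfies $\log U(x)/\log x\to0$ as $x\to\infty$ \cite[Proposition 1.3.6]{BGT87}. The right side is therefore $e^{-(C_H-1)b+o(b)}$, and $\eta\le C_H-1$.

The bound $\eta\le E_L$ follows from the standard block argument for a single queue. Fix integers $n,k\ge1$, and let $p=\pr{S_n-n\ge k}$. Suppose that in each of $\lceil b/k\rceil$ consecutive blocks of $n$ slots, at least $n+k$ light packets arrive. Then the light queue ends with at least $b$ packets. Thus $\pr{q_L\ge b}\ge p^{\lceil b/k\rceil}$, and letting $b\to\infty$ gives $p\le e^{-\eta k}$. For $0<\theta<\eta$ and every $n$, it follows that
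\[
e^{n\psi(\theta)}=\expect{e^{\theta(S_n-n)}}\le1+\sum_{k\ge1}e^{-(\eta-\theta)k}.
\]
The right side is finite and does not depend on $n$. So $\psi(\theta)\le0$, and hence $\theta\le E_L$. Letting $\theta\uparrow\eta$ completes the proof. \qed

\section{Concluding Remarks}\label{concl}
We have derived the light queue asymptotics of \cite{JMMT} from the level-crossing identity (\ref{identity}) and the product inequality (\ref{product}). The policy enters only through non-idling and the two implications in (\ref{rule}). What is known when the light queue is not served gives the upper bound, and what is known when it is served gives the lower bound. In particular, the proofs are unchanged if ties between non-empty queues are broken by any other fixed rule. Regularity of the heavy input is used only to keep the constants in Theorem~\ref{lb} and to obtain a limit in Theorem~\ref{lmw}.

Our treatment is confined to two queues that are always connected to the server. Lemmas~\ref{cross}, \ref{mom} and \ref{expo} apply to any stationary queue with at most one departure per slot. In a larger network, or with time-varying channels, the remaining task would be to bound each queue in the slots where it is not served.

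\begin{thebibliography}{99}

\bibitem{BGT87}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BMv03}
S.~Borst, M.~Mandjes, and M.~van Uitert, ``Generalized processor sharing with light-tailed and heavy-tailed input,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.

\bibitem{BP77}
P.~H. Brill and M.~J.~M. Posner, ``Level crossings in point processes applied to queues: single-server case,'' \emph{Oper. Res.}, vol.~25, 1977.

\bibitem{cline94}
D.~B.~H. Cline, ``Intermediate regular and $\Pi$ variation,'' \emph{Proc. London Math. Soc.}, vol.~68, 1994.

\bibitem{DC11}
S.~De Clercq \emph{et al.}, ``A decomposition result for single server discrete-time queues with generalized vacations,'' in \emph{Proc. QTNA}, 2011, pp.~38--43.

\bibitem{FC85}
S.~W. Fuhrmann and R.~B. Cooper, ``Stochastic decompositions in the M/G/1 queue with generalized vacations,'' \emph{Oper. Res.}, vol.~33, no.~5, 1985.

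\bibitem{JMMT}
K.~Jagannathan, M.~Markakis, E.~Modiano, and J.~N. Tsitsiklis, ``Queue length asymptotics for generalized max-weight scheduling in the presence of heavy-tailed traffic,'' arXiv:1007.4286v1, 2010; journal version in \emph{IEEE/ACM Trans. Netw.}, vol.~20, 2012. Theorem numbers and the description of the proof refer to the arXiv version.

\bibitem{JMMT14}
K.~Jagannathan, M.~Markakis, E.~Modiano, and J.~N. Tsitsiklis, ``Throughput optimal scheduling over time-varying channels in the presence of heavy-tailed traffic,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{KW56}
J.~Kiefer and J.~Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol.~27, 1956.

\bibitem{leland}
W.~E. Leland, M.~S. Taqqu, W.~Willinger, and D.~V. Wilson, ``On the self-similar nature of Ethernet traffic (extended version),'' \emph{IEEE/ACM Trans. Netw.}, vol.~2, 1994.

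\bibitem{MMT09}
M.~G. Markakis, E.~Modiano, and J.~N. Tsitsiklis, ``Scheduling policies for single-hop networks with heavy-tailed traffic,'' in \emph{Proc. 47th Allerton Conference}, 2009.

\bibitem{MMT14}
M.~G. Markakis, E.~Modiano, and J.~N. Tsitsiklis, ``Max-weight scheduling in queueing networks with heavy-tailed traffic,'' \emph{IEEE/ACM Trans. Netw.}, vol.~22, 2014; arXiv:1108.0370.

\bibitem{NJW16}
J.~Nair, K.~Jagannathan, and A.~Wierman, ``When heavy-tailed and light-tailed flows compete: the response time tail under generalized max-weight scheduling,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, 2016.

\bibitem{Sh88}
J.~G. Shanthikumar, ``On stochastic decomposition in M/G/1 type queues with generalized server vacations,'' \emph{Oper. Res.}, vol.~36, no.~4, 1988.

\bibitem{ST21}
A.~Sharifnassab and J.~N. Tsitsiklis, ``Jumping fluid models and delay stability of max-weight dynamics under heavy-tailed traffic,'' arXiv:2111.07420, 2021.

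\bibitem{TE92}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.

\end{thebibliography}

\end{document}
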